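# Sharp Local Lower Bounds for Parallel Iterative Scaling with Adaptive Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel iterative scaling trains a maximum entropy (Maxent) model by repeatedly minimizing a separable upper bound, or surrogate. We determine how much better surrogates can help near the optimum, even if they are chosen anew at each iteration with knowledge of the solution. Let $\kappa$ be the condition number of the Hessian at the optimum after the best diagonal scaling. Call a step regular if it does not pass the surrogate's minimizer and the surrogate's curvature does not drop appreciably along it. On every regularized problem there is a direction such that, as the initial point approaches the optimum along it, regular steps need at least $\frac{2}{\pi}\frac{1-\rho}{1+\rho}\kappa$ iterations to shrink the error by a factor $\rho$. For every $\rho\in(0,1)$, this coefficient is best possible over problems with non-negative real features. Without regularity, we prove a local lower bound of order $\sqrt\kappa$ on every problem.

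**Keywords:** maximum entropy, iterative scaling, lower bounds, diagonal preconditioning, Grothendieck inequality

## 1. Introduction

A Maxent model assigns to a label $y$ in a context $x$ the probability

$$P_w(y|x)=\frac{e^{w^Tf(x,y)}}{\sum_{y'}e^{w^Tf(x,y')}},$$

where $f(x,y)\in R^n$ is a vector of non-negative features. There are finitely many contexts and labels. For an empirical distribution $\tilde P$, training minimizes

$$L(w)=-\sum_{x,y}\tilde P(x,y)\log P_w(y|x)+\frac{\|w\|^2}{2\sigma^2}.\tag{1}$$

We write $w^*$ for the unique minimizer.

Huang et al. (2010) showed that generalized iterative scaling (GIS; Darroch and Ratcliff, 1972) and improved iterative scaling (IIS; Della Pietra et al., 1997) belong to one parallel-update framework. Its members differ in how they bound the change of $L$ by a sum of one-variable functions. Huang et al. proved linear convergence and compared the known surrogates by their tightness. Their framework, however, allows any separable surrogate at any iteration. We ask how fast its best member can be on a given problem.

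The answer depends on the optimal diagonal condition number of $H=\nabla^2L(w^*)$:

$$\kappa=\kappa(H)\equiv\min\{c: H\preceq D\preceq cH\text{ for some diagonal }D\}.\tag{2}$$

It is classical that $\kappa$ determines the best local rate for surrogates with a fixed curvature. An adaptive method is harder to bound, because a direction that is slow for one surrogate may be fast for the next.

Consider the local quadratic model with exactly minimized quadratic surrogates. Let $K(H,\rho)$ be the number of iterations that the best adaptive method needs, from the worst initial point, to shrink the error by $\rho$. Our main result is that, for every $H$ and every $\rho\in(0,1)$,

$$\frac2\pi\cdot\frac{1-\rho}{1+\rho}\,\kappa\ \le\ K(H,\rho)\ \le\ \left\lceil\kappa\log\frac1\rho\right\rceil,\tag{3}$$

and that neither coefficient of $\kappa$ can be improved for any $\rho$. The ratio of the two coefficients tends to $\pi$ as $\rho\to1$. For small $\rho$, adaptivity removes the logarithm on suitable problems, but it never removes the factor $\kappa$.

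Section 2 gives the lower bounds, including versions for (1) in an explicit neighborhood of $w^*$. Section 3 shows that they are sharp and compares them with IIS. Section 4 discusses their scope, and Section 5 contains the proofs.

**Notation** We write $\|u\|_H^2=u^THu$ and $\langle X,Z\rangle=\operatorname{tr}(XZ)$. The vector of ones is $\mathbf 1$, the $t$-th unit vector is $e_t$, and $\circ$ is the entrywise product. We set $f^\#=\max_{x,y}\sum_tf_t(x,y)$, assumed positive, and $\delta_k=L(w^k)-L(w^*)$.

## 2. Lower Bounds for Parallel-update Methods

We first specify the methods. We then find a single direction that is slow for all of them, and derive iteration bounds from it.

### 2.1 The Methods Considered

At a point $w$, a parallel-update method chooses twice differentiable functions $A_1,\dots,A_n$ with

$$A_t(0)=0\quad\text{and}\quad\sum_tA_t(z_t)\ge L(w+z)-L(w)\quad\forall z.\tag{4}$$

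It then moves to $w+z$, where

$$A_t(z_t)\le0\quad\forall t.\tag{5}$$

Exact minimization of each $A_t$ is a special case. We place no restriction on the information or computation used in these choices.

For $0\le\eta<1$, a step is *$\eta$-regular* if, for all $t$,

$$z_tA_t'(z_t)\le0\quad\text{and}\quad A_t''(s)\ge(1-\eta)A_t''(0)\ \text{ for all $s$ between $0$ and $z_t$}.\tag{6}$$

The local model replaces $L(w)$ by $\frac12\|u\|_H^2$, where $u=w-w^*$. A separable quadratic surrogate is then given by a diagonal matrix $D\succeq H$, and minimizing it yields

$$u\leftarrow(I-D^{-1}H)u.\tag{7}$$

Formally, $K(H,\rho)$ is the least $K$ such that every $u^0$ admits $K$ updates (7) with $\|u^K\|_H\le\rho\|u^0\|_H$. The matrices may differ between updates and may depend on $u^0$.

### 2.2 A Direction That Is Slow for Every Surrogate

**Theorem 1** *For every positive definite $H$ there is a vector $\bar u$ with $\|\bar u\|_H=1$ such that, for all $z\in R^n$,*

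$$(\bar u^THz)^2\le\frac{\pi}{2\kappa}\,z^TDz\quad\text{for every diagonal }D\succeq H,\tag{8}$$

$$|\bar u^THz|\le\frac{\pi}{2\sqrt\kappa}\max_{s\in\{\pm1\}^n}\|s\circ z\|_H.\tag{9}$$

See Section 5.1 for the proof. The important point is that $\bar u$ does not depend on $D$.

A simpler approach would use only $D\succeq\operatorname{diag}(H)$, but it can lose a factor of order $n$. For $H=I+\mathbf 1\mathbf 1^T$ and $n\ge2$, the smallest eigenvalue of $\operatorname{diag}(H)^{-1}H$ is $1/2$. In contrast, averaging (2) over permutations shows that $\kappa=n+1$.

### 2.3 Bounds on the Number of Iterations

**Theorem 2** *The inequalities* (3) *hold for every positive definite $H$ and every $\rho\in(0,1)$.*

See Section 5.2 for the proof. The next result concerns (1) itself. Its neighborhood does not shrink with the number of iterations.

**Theorem 3** *Consider any problem* (1), *and take $\bar u$ from Theorem 1 with $H=\nabla^2L(w^*)$. Let $0<\eta<1$. Suppose that $w^0-w^*$ is a nonzero multiple of $\bar u$ and*

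$$\delta_0\le\frac{\eta^2}{8\sigma^2(f^\#)^2}.\tag{10}$$

*(a) After $K$ steps satisfying* (4) *and* (6),

$$\sqrt{\delta_K/\delta_0}\ \ge\ \frac{1-\theta-3\eta}{1+\theta},\qquad\text{where }\theta=\frac{\pi K}{2\kappa}.$$

*Exactly minimized GIS and IIS steps satisfy* (6) *under* (10).

*(b) After $K$ steps satisfying only* (4) *and* (5),

$$\sqrt{\delta_K/\delta_0}\ \ge\ 1-\eta-\frac{\pi K}{\sqrt\kappa}.$$

See Section 5.3 for the proof.

### 2.4 Related Work

Lange et al. (2000) and Salakhutdinov et al. (2003) describe the local rate of a surrogate method by comparing its curvature with that of the objective. Their analysis concerns one smooth surrogate rule. The number (2) goes back to Forsythe and Straus (1955). Jambulapati et al. (2020) and Qu et al. (2022) compute it through semidefinite programs, and we use the dual of such a program.

The closest work on adaptivity is that of Kunstner et al. (2023). They search for per-coordinate step sizes and prove upper bounds relative to the best fixed diagonal matrix. We ask the converse question of how far that benchmark can be beaten. Sun and Ye (2021) prove lower bounds for cyclic coordinate descent on specially constructed matrices. We know of no earlier bound of order $\kappa$ that covers every matrix and every adaptive sequence of diagonal majorizers.

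Several ingredients of the proofs are known:

- The Gaussian rounding in Theorem 1 is that of the positive semidefinite Grothendieck inequality (Nesterov, 1998).
- The spherical configuration in Section 5.4.2 is Grothendieck's extremal example; see Alon and Naor (2006).
- The role of the 1-norm in adaptive coordinate selection appears in Nutini et al. (2015).
- The factor two gained by alternating between two groups of variables is familiar from Young (1954).
- Rotating a vector by many nearby projections is a standard device, used for example by Kopecká and Paszkiewicz (2017).

## 3. Sharpness and Comparison with Improved Iterative Scaling

### 3.1 Both Coefficients Are Best Possible

**Theorem 4** *Fix $\rho\in(0,1)$. There is a sequence of positive definite matrices with $\kappa(H)\to\infty$ along which*

$$\frac{K(H,\rho)}{\kappa(H)}\to\frac2\pi\cdot\frac{1-\rho}{1+\rho}.$$

*There is another such sequence along which the ratio tends to $\log(1/\rho)$.*

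See Section 5.4 for the proof. The first sequence must allow fast progress from every initial point, and the proof of Theorem 2 indicates what is needed. The rounding must lose its full factor. The surrogates must be almost exact along the steps taken. Finally, the iterate must move at constant speed, although the gradient normally shrinks with the error.

We obtain constant speed from auxiliary variables. They retain part of the objective value during the first half of the run and release it during the second half.

The next theorem transfers these examples to Maxent.

**Theorem 5** *(a) Every positive definite matrix is a positive multiple of $\nabla^2L(w^*)$ for some problem* (1) *with two labels and non-negative real features.*

*(b) Consider any problem* (1), *let $0<\rho<\rho'<1$, and put $K=K(H,\rho)$. From every $w^0$ sufficiently close to $w^*$, some $K$ steps achieve $\delta_K\le(\rho')^2\delta_0$. These steps are $0$-regular and exactly minimize convex surrogates satisfying* (4).

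See Section 5.5 for the proof. Thus the limiting curve $(1-\theta)/(1+\theta)$ in Theorem 3(a) is sharp throughout $0<\theta<1$.

### 3.2 The Role of Regularity

Condition (5) alone permits over-relaxation, and then the order $\sqrt\kappa$ in Theorem 3(b) can be attained. The following example is the two-variable case of Young's (1954) acceleration.

In the local model, let $H$ have unit diagonal and off-diagonal entry $\cos\alpha$, with $\alpha>0$ small. Then $\kappa=\cot^2(\alpha/2)$. Take $D_{11}$ slightly above one and $D_{22}$ large. The step $z=(-2(Hu)_1/D_{11},0)$ satisfies (5) and is arbitrarily close to the $H$-orthogonal reflection along $e_1$. The same can be done for $e_2$.

The two reflections compose to a rotation by $2\alpha$. After $O(1/\alpha)=O(\sqrt\kappa)$ reflections, $u$ is within angle $\alpha$ of the line through $e_1$. Minimizing over the first variable then leaves at most a fraction $\sin\alpha$ of the error.

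### 3.3 How Far Is IIS from the Lower Bound?

IIS is derived from two inequalities, namely $\log a\le a-1$ and Jensen's inequality. The second can be applied with other weights, as in De Pierro (1995). For a vector $v$ with positive entries, the weights $v_tf_t/v^Tf$ give

$$A^v_t(z_t)=\frac{2w_tz_t+z_t^2}{2\sigma^2}-z_t\sum_{x,y}\tilde P(x,y)f_t+\sum_{x,y:\,f_t\neq0}\tilde P(x)P_w(y|x)f_t\,\frac{e^{z_tv^Tf/v_t}-1}{v^Tf/v_t},$$

where $f=f(x,y)$. These functions satisfy (4), and $v=\mathbf 1$ gives IIS.

The local loss from the first inequality is measured by

$$\chi=\lambda_{\max}(H^{-1}B),\qquad B=\sum_{x,y}\tilde P(x)P_{w^*}(y|x)ff^T+\frac I{\sigma^2}.$$

**Theorem 6** *For every problem* (1) *and every $\chi'>\chi$, there is a positive $v$ such that the iteration minimizing $A_t^v$, linearized at $w^*$, contracts the $H$-norm by a factor at most $1-1/(\chi'\kappa)$. If every context has a label with $f(x,y)=0$ and $P_{w^*}(y|x)\ge p>0$, then $\chi\le1/p$.*

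See Section 5.6 for the proof. In the logistic regression encoding of Huang et al. (2010), the negative label has zero features. Suppose its fitted probability is always at least $1/2$. Then, in the local model, suitably weighted IIS halves the error within an absolute constant times the worst-case iteration count of the best adaptive method.

## 4. Discussion and Conclusions

In the local model, the best choice of separable quadratic surrogates needs $\Theta(\kappa)$ iterations to halve the error from the worst initial point. This holds on every problem, and (3) gives the exact extremes of the constant at each accuracy. Theorem 6 shows that Jensen's inequality, with suitable weights, loses nothing locally beyond the factor $\chi$ caused by linearizing the logarithm.

The results have three limits. They concern a neighborhood of the optimum. They count parallel iterations and do not bound the number of sweeps of a sequential method. Finally, the fast schedules use knowledge of the solution, so they establish sharpness but are not practical algorithms. We have not determined the best constant in Theorem 3(b), or whether 0/1 features can attain the lower bound in (3).

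## 5. Proofs and Derivations

Call a diagonal matrix $P\succeq0$ *admissible* if $P\preceq H^{-1}$. Equivalently, $P^{1/2}HP^{1/2}\preceq I$, for which $\operatorname{tr}(PH)\le1$ is sufficient. For such $P$, the spectrum of $I-H^{1/2}PH^{1/2}$ lies in $[0,1]$. Hence

$$\|(I-PH)u\|_H\le\|u\|_H.\tag{11}$$

The invertible admissible matrices are exactly the matrices $D^{-1}$ in (7), and they are dense among the admissible ones. We may therefore use singular $P$ when proving a strict upper bound on the final error.

### 5.1 Proof of Theorem 1

Let $G=H^{-1}$. By (2),

$$1/\kappa=\max\{c: cG\preceq P\preceq G,\ P\text{ diagonal}\}.$$

This semidefinite program is strictly feasible, at $c=-1$ and $P=0$. Its Lagrangian is $c+\langle X,P-cG\rangle+\langle Z,G-P\rangle$. Strong duality gives $X,Z\succeq0$ with

$$X_{tt}=Z_{tt}\ \ \forall t,\qquad\langle G,X\rangle=1,\qquad\langle G,Z\rangle=1/\kappa.$$

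Draw $\zeta\sim N(0,X)$ and put $g_t=\sqrt{X_{tt}}\operatorname{sign}(\zeta_t)$. For indices with nonzero variance,

$$E[g_sg_t]=\frac2\pi\sqrt{X_{ss}X_{tt}}\,\arcsin\frac{X_{st}}{\sqrt{X_{ss}X_{tt}}}.$$

The power series of $\arcsin a-a$ has non-negative coefficients, and entrywise powers preserve positive semidefiniteness. Thus $E[gg^T]\succeq\frac2\pi X$, and some outcome satisfies

$$g^TGg\ge2/\pi,\qquad g_t^2=Z_{tt}\ \ \forall t.$$

Set $\bar u=Gg/\|g\|_G$. Then $\|\bar u\|_H=1$ and $|\bar u^THz|\le\sqrt{\pi/2}\,|g^Tz|$.

For diagonal $D\succeq H$,

$$g^TD^{-1}g=\langle D^{-1},Z\rangle\le\langle G,Z\rangle=1/\kappa.$$

The Cauchy–Schwarz inequality now gives (8).

For (9), draw $\zeta'\sim N(0,Z)$. Then

$$|g^Tz|\le\sum_t\sqrt{Z_{tt}}\,|z_t|=\sqrt{\frac\pi2}\,E\sum_t|\zeta_t'z_t|\le\sqrt{\frac\pi2}\,E\|\zeta'\|_G\,\max_s\|s\circ z\|_H.$$

Since $E\|\zeta'\|_G\le\langle G,Z\rangle^{1/2}=\kappa^{-1/2}$, we obtain (9).

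### 5.2 Proof of Theorem 2

An optimal $D$ in (2) contracts the $H$-norm by $1-1/\kappa$ at each update. This gives the upper bound.

For the lower bound, start at $u^0=\bar u$. A step $z=-D^{-1}Hu$ satisfies

$$\|u\|_H^2-\|u+z\|_H^2=2z^TDz-z^THz\ge z^TDz.$$

Suppose $r=\|u^K\|_H\le\rho$. By the Cauchy–Schwarz inequality and (8),

$$(1-r)^2\le\big(\bar u^TH(u^0-u^K)\big)^2\le K\sum_{k<K}(\bar u^THz^k)^2\le\frac{\pi K}{2\kappa}(1-r^2).$$

Therefore $\pi K/(2\kappa)\ge(1-r)/(1+r)\ge(1-\rho)/(1+\rho)$.

### 5.3 Proof of Theorem 3

Let $U=\{w:L(w)\le L(w^0)\}$ and $c=1-\eta$. Strong convexity and (10) give

$$\|w-w^*\|\le\sigma\sqrt{2\delta_0}\le\frac{\eta}{2f^\#}\quad\text{on }U.$$

Hence every ratio $P_w(y|x)/P_{w^*}(y|x)$ lies in $[e^{-\eta},e^\eta]$.

The form $z^T\nabla^2L(w)z$ is $\|z\|^2/\sigma^2$ plus the average conditional variance of $z^Tf$. Writing a variance as $\min_aE(z^Tf-a)^2$ shows that $cH\preceq\nabla^2L(w)\preceq H/c$ on $U$. Since $U$ is convex,

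$$c\|w-w^*\|_H^2\le2\big(L(w)-L(w^*)\big)\le\|w-w^*\|_H^2/c\quad\text{on }U.\tag{12}$$

Steps satisfying (5) remain in $U$. Put $r=\sqrt{\delta_K/\delta_0}$ and $R=\sqrt{2\delta_0/c}$. Because $w^0-w^*$ is parallel to $\bar u$, (12) yields

$$\sum_{k<K}|\bar u^THz^k|\ge\|w^0-w^*\|_H-\|w^K-w^*\|_H\ge(c-r)R.\tag{13}$$

**Part (a).** At iteration $k$, let $D=\operatorname{diag}(A_t''(0))$. The difference of the two sides of the inequality in (4) is minimized at zero. Thus $D\succeq\nabla^2L(w^k)\succeq cH$.

Expanding $A_t(0)=0$ around $z_t$ and using (6) gives $A_t(z_t)\le-cD_{tt}z_t^2/2$. In particular, (5) holds, and $2(\delta_k-\delta_{k+1})\ge c\,z^TDz$. Applying (8) to $D/c$, we get

$$(\bar u^THz^k)^2\le\frac\pi{2\kappa}\cdot\frac{2(\delta_k-\delta_{k+1})}{c^2}.$$

Together with (13) and the Cauchy–Schwarz inequality, this implies

$$\sqrt{\theta(1-r^2)}\ge c^{3/2}-c^{1/2}r\ge1-r-\tfrac32\eta.$$

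The assertion is equivalent to $1-r-3\eta\le\theta(1+r)$, which is immediate if $1-r\le3\eta$. Otherwise, square the last display, discard $9\eta^2/4$, and divide by $1-r$.

For GIS and IIS, $A_t''(s)$ is a non-negative combination of functions $e^{as}$ with $0\le a\le f^\#$. Consecutive iterates lie in $U$, so $|z_t|\le\eta/f^\#$. Hence $A_t''(s)\ge e^{-\eta}A_t''(0)$ along the step, and (6) follows.

**Part (b).** For an index set $S$, let $z_S$ agree with $z^k$ on $S$ and vanish elsewhere. By (4) and (5), $w^k+z_S\in U$ for every $S$.

Each vector $s\circ z^k$ has the form $z_S-z_{S^c}$, so it is a difference of two points of $U$. By (12), its $H$-norm is at most $2R$. Then (9) gives $|\bar u^THz^k|\le\pi R/\sqrt\kappa$, and (13) gives $c-r\le\pi K/\sqrt\kappa$.

### 5.4 Proof of Theorem 4

#### 5.4.1 Sharpness of the Upper Bound

For $0<\beta<1$, take $H=I-\beta(\mathbf 1\mathbf 1^T-I)/(n-1)$. Averaging (2) over permutations gives

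$$\kappa=\frac{1+\beta/(n-1)}{1-\beta}.$$

Every diagonal $D\succeq H$ has $D_{tt}\ge1$. So (7) replaces $u_t$ by a convex combination of $u_t$ and $\beta$ times the mean of the other entries.

Starting from $u^0=\mathbf 1$, all entries of $u^K$ are therefore at least $\beta^K$. Since $\mathbf 1$ is an eigenvector for the smallest eigenvalue, $\|u^K\|_H\ge\beta^K\|u^0\|_H$. Hence $K(H,\rho)\ge\log(1/\rho)/\log(1/\beta)$. Letting $\beta\to1$ and $n\to\infty$ proves the second assertion.

The rest of Section 5.4 proves the first assertion. Fix $\rho_0\in(0,\rho)$ and $\xi\in(0,1)$.

#### 5.4.2 The Main Block

Take $N$ independent uniformly random orthonormal bases of $R^d$. Let $q_1,\dots,q_m$, with $m=2Nd$, list their vectors and the negatives of those vectors. The matrix

$$\Pi_{ij}=(d/m)\,q_i^Tq_j$$

is an orthogonal projector of rank $d$. Its diagonal entries equal $d/m$, and $\Pi\mathbf 1=0$. For $s\in\{\pm1\}^m$,

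$$s^T\Pi s\le md\max_{\|e\|=1}\Big(\frac1m\sum_i|q_i^Te|\Big)^2.$$

As $N\to\infty$, the inner average converges almost surely to $E|q^Te|$, where $q$ is uniform on the sphere. The convergence is uniform in $e$ because the averages are 1-Lipschitz. Moreover, $d(E|q^Te|)^2\to2/\pi$ as $d\to\infty$. We can thus fix a configuration with $s^T\Pi s\le(2/\pi+\xi)m$ for all $s$.

Let $Q=(\Pi+\xi I)^{-1}$. From $(s^Ta)^2\le(s^TQ^{-1}s)(a^TQa)$ and the definition of $Q$,

$$\|a\|_1^2\le(2/\pi+2\xi)\,m\,\|a\|_Q^2\ \ \forall a,\qquad\|a\|_Q\le\|a\|\ \ \forall a\in\operatorname{range}\Pi.\tag{14}$$

#### 5.4.3 An Idealized System

A state is a pair $(a,r)$ with $a\in\mathbf 1^\perp\subset R^m$ and $r\in R^{m+1}$. Write $r'$ for the first $m$ entries of $r$, and call $\phi=Qa+r'$ the *force*. For a parameter $\gamma>0$, we allow two kinds of moves.

- A *turn* replaces $r$ by $r-\omega vv^Tr$, where $\|v\|=1$ and $0\le\omega\le1$. It has no cost.
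- A *shift* by a nonzero $z\in\mathbf 1^\perp$ moves along the segment from $(a,r)$ to $(a+z,\ r+\gamma(z,0))$. It is *legal at strength $\tau>0$* if, for some constant $c$, the following holds on the whole segment:

$$\phi_t>c+\tau\ \text{ if }z_t<0,\qquad\phi_t<c-\tau\ \text{ if }z_t>0.\tag{15}$$

The cost of a legal shift is $\|z\|_1/(2\tau)$. A shift changes $\phi$ by $(Q+\gamma I)z$, and it changes $\|r\|^2$ by

$$2\gamma z^Tr'+\gamma^2\|z\|^2.\tag{16}$$

Finitely many turns take $r$ to any vector $\tilde r$ of smaller norm. If $\tilde r=0$, one turn suffices. Otherwise, let $\psi$ be the angle between the two vectors. Within a plane containing them, project successively onto $J$ lines spaced by $\psi/J$. These projections are turns, and together they multiply the norm by $\cos^J(\psi/J)$, which tends to one. A last turn along $\tilde r$ adjusts the length.

**Lemma 7** *Let $a^0\in\mathbf 1^\perp$ and $\|a^0\|_Q=1$. For all sufficiently large $\gamma$, a finite sequence of turns and legal shifts takes $(a^0,0)$ to a state $(a,0)$ with $\|a\|_Q\le\rho_0$, at total cost at most*

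$$T\equiv m\,\frac{2/\pi+2\xi}{1-\xi}\cdot\frac{1-\rho_0}{1+\rho_0}+\xi.$$

**Proof.** Put $F=(\sqrt m+1)\|Q\|^{1/2}$.

*First phase: enlarging $r$.* The vector $Qa^0$ is not a multiple of $\mathbf 1$, because its inner product with $a^0$ is one. Choose $i,j,c$ and $\beta>0$ with

$$(Qa^0)_i=c+3\beta,\qquad(Qa^0)_j=c-3\beta.$$

Fix an integer $J\ge(F^2+1)/\beta^2$. Repeat the following $J$ times: shift by $(\beta/\gamma)(e_j-e_i)$, and then turn $r$ onto the last axis, losing $\beta^2$ from $\|r\|^2$.

Each shift starts with $r'=0$, so by (16) it adds $2\beta^2$ to $\|r\|^2$. At the end, $\|r\|^2\ge F^2+1$.

During the shifts, $\|r'\|_\infty\le\beta$, and the total change in $a$ is $O(1/\gamma)$. For large $\gamma$, all the shifts are therefore legal at strength $\beta$. Their total cost is $J/\gamma\le\xi$. Since $e_j-e_i$ is a descent direction for $\|\cdot\|_Q$ at $a^0$, the resulting point $a^1$ satisfies $0<\|a^1\|_Q\le1$ for large $\gamma$.

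*Second phase: moving at constant force.* Let $s\in\{\pm1\}^m$ satisfy $s^Ta^1=\|a^1\|_1$, and set

$$\tau_0=\frac{(1+\rho_0)\|a^1\|_Q^2}{2\|a^1\|_1}.$$

Then $\tau_0\le\|Qa^1\|\le\|Q\|^{1/2}$. Consequently $\|\tau_0s-\lambda Qa^1\|\le F$ for $0\le\lambda\le1$.

Take a large integer $l$, and put $\Delta=(1-\rho_0)/l$ and $\lambda_k=1-k\Delta$. For $k=0,\dots,l-1$, starting from $a=\lambda_ka^1$, do the following.

1. Turn $r$ so that $r'=\tau_0s-\lambda_kQa^1$, losing $1/l$ from $\|r\|^2$.
2. Shift by $-\Delta a^1$.

The first operation is possible whenever $\|r\|^2\ge F^2+1/l$, because the last entry of $r$ can hold the remaining norm. By (16), the second changes $\|r\|^2$ by at least

$$2\gamma\Delta\|a^1\|_Q^2\Big(\lambda_k-\frac{1+\rho_0}2\Big).$$

Every initial sum of these quantities is non-negative, since the mean of $\lambda_0,\dots,\lambda_k$ is $(1+\lambda_k)/2$. By induction, $\|r\|^2\ge F^2+1-k/l$ before round $k$. Thus every round can be carried out.

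Each shift starts with $\phi=\tau_0s$. For large $l$, each entry of the force changes by less than $\xi\tau_0$ along it. The shift is then legal at strength $(1-\xi)\tau_0$, with $c=0$. By (14), this phase costs

$$\frac{(1-\rho_0)\|a^1\|_1}{2(1-\xi)\tau_0}=\frac{1-\rho_0}{(1-\xi)(1+\rho_0)}\cdot\frac{\|a^1\|_1^2}{\|a^1\|_Q^2}\le T-\xi.$$

It ends at $a=\rho_0a^1$. One more turn sets $r=0$. ∎

#### 5.4.4 The Matrix

Let $\epsilon=(\rho-\rho_0)/4$. Choose a finite $\epsilon$-net $\mathcal A$, in the $Q$-norm, of $\{a\in\mathbf 1^\perp:\|a\|_Q=1\}$. Fix one $\gamma$ for which Lemma 7 applies to all points of $\mathcal A$. For each point, fix a sequence of moves given by the lemma, which we call its *plan*.

Let the columns of $V$ be all unit vectors used in the turns of these plans, together with the standard basis of $R^{m+1}$. Choose a matrix $C$ with $VCa=\gamma(a,0)$ for all $a\in R^m$. Our variables are $u=(a,b)$, where $b$ has one entry for each column of $V$. Define the symmetric matrix $S_\nu$ by

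$$u^TS_\nu u=a^TQa+\frac1\gamma\|V(b+Ca)\|^2+\nu\|b+Ca\|^2.$$

For $\nu=0$, put $r=V(b+Ca)$. The first $m$ entries of $S_0u$ then equal the force $\phi$. Changing $a$ with $b$ fixed is a shift. The update

$$b_j\leftarrow b_j-\omega\,\frac{(S_\nu u)_{m+j}}{(S_\nu)_{m+j,m+j}}\tag{17}$$

is, for $\nu=0$, the turn along column $j$ of $V$.

Run the plan of each $a\in\mathcal A$ from $(a,-Ca)$, using (17) for its turns. The finitely many resulting segments depend continuously on $\nu$. We can therefore fix $\nu>0$ so that $S=S_\nu$ has two properties:

- The strict inequalities (15) hold on all shifts, with $\phi_t=(Su)_t$.
- Every plan ends with $\|u\|_S<\rho_0+\epsilon$.

The matrix $S$ is positive definite. For a large parameter $M$, define

$$u^THu=u^TSu+M(\mathbf 1^Ta)^2.$$

Everything except $M$ is now fixed, and the constants in $O(\cdot)$ below do not depend on $M$.

We claim that

$$\kappa(H)\ge Mm.\tag{18}$$

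Suppose $H\preceq D\preceq\kappa H$ with $D$ diagonal. Testing the first inequality on $(\mathbf 1,0)$ gives $\sum_{t\le m}D_{tt}\ge Mm^2$. For $a\in\operatorname{range}\Pi$, testing the second on $(a,-Ca)$ and using (14) gives $\sum_{t\le m}D_{tt}a_t^2\le\kappa\|a\|^2$. Summing over an orthonormal basis of $\operatorname{range}\Pi$ yields $(d/m)\sum_{t\le m}D_{tt}\le\kappa d$. This proves (18).

#### 5.4.5 Executing a Plan

The rows of $H$ and $S$ belonging to $b$ agree. Hence (17) is one admissible step for $H$.

To execute a shift $z$ with parameters $c$ and $\tau$, split $z=z^+-z^-$ into its positive and negative parts. Both have 1-norm $\|z\|_1/2$. Let $h=M\mathbf 1^Ta$, so that $(Hu)_t=h+\phi_t$ for $t\le m$. Alternate between two steps:

- *Up:* add a positive multiple of $z^+$ to $a$ so that $h$ becomes $-c+\tau$.
- *Down:* subtract a positive multiple of $z^-$ from $a$ so that $h$ becomes $-c-\tau$.

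Begin with an up step if $h<-c+\tau$, and with a down step otherwise.

If initially $h=O(1)$, the first step has length $O(1/M)$. Each later step has 1-norm $2\tau/M$, and each later pair adds $4\tau z/(M\|z\|_1)$ to $a$. Therefore

$$1+2\Big\lfloor\frac{M\|z\|_1}{4\tau}\Big\rfloor$$

steps carry out the shift with error $O(1/M)$. This number is at most one plus $M$ times the cost of the shift.

The maps (17) are linear, do not depend on $M$, and leave $h$ unchanged. By induction over the finite plan, all iterates stay within $O(1/M)$ of the corresponding planned segments, and $h=O(1)$ throughout. In particular, for large $M$, (15) holds at the iterates with a margin $\mu>0$ independent of $M$.

We now check admissibility. Let $p\ge0$ be an up step, with $\ell=\|p\|_1$. Before the step, $h=-c+\tau-M\ell$. On the support of $p$, (15) gives

$$(Hu)_t\le-M\ell-\mu\le-(M+\|S\|)\ell,$$

where the last inequality holds for large $M$ because $\ell=O(1/M)$.

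Set $P_{tt}=p_t/|(Hu)_t|$ on this support and $P_{tt}=0$ elsewhere. The step then equals $-PHu$, and $\operatorname{tr}P\le1/(M+\|S\|)$. Since $H_{tt}\le M+\|S\|$, we have $\operatorname{tr}(PH)\le1$, so $P$ is admissible. Down steps are symmetric.

Thus, for each $a\in\mathcal A$, at most $MT+O(1)$ admissible steps take $(a,-Ca)$ to a point with

$$\|u\|_H^2=\|u\|_S^2+h^2/M<(\rho_0+\epsilon)^2.\tag{19}$$

#### 5.4.6 Arbitrary Initial Points

Let $\|u^0\|_H=1$. By (11) and $H\succeq S$, all iterates have Euclidean norm $O(1)$, uniformly in $u^0$.

First minimize exactly over $a_1$, which is an admissible step. Afterwards $h=-(Su)_1=O(1)$, so $\mathbf 1^Ta=O(1/M)$.

Next use the admissible matrix that equals $I/\|S\|$ on the $b$ block and zero elsewhere. It leaves $a$ fixed and multiplies $b+Ca$ by

$$I-\frac{V^TV/\gamma+\nu I}{\|S\|},$$

a strict contraction independent of $M$. After $O(\log M)$ such steps, $b+Ca=O(1/M)$.

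Let $\bar a$ be the orthogonal projection of $a$ onto $\mathbf 1^\perp$. The current point differs from $(\bar a,-C\bar a)$ by $O(1/M)$ in Euclidean norm. Their $H$-distance is therefore $O(M^{-1/2})$, which is at most $\epsilon$ for large $M$.

On vectors $(a,-Ca)$ with $a\perp\mathbf 1$, the $H$-norm equals $\|a\|_Q$. Hence $\|\bar a\|_Q\le1+\epsilon$. It follows that the current point is within $H$-distance $3\epsilon$ of $\lambda(\hat a,-C\hat a)$, for some $\hat a\in\mathcal A$ and $\lambda\in[0,1]$.

Apply the sequence of matrices constructed for $\hat a$. By linearity, (11) and (19), the final error is less than $\rho_0+4\epsilon=\rho$. Therefore $K(H,\rho)\le MT+O(\log M)$, and (18) gives

$$\limsup_{M\to\infty}\frac{K(H,\rho)}{\kappa(H)}\le\frac{2/\pi+2\xi}{1-\xi}\cdot\frac{1-\rho_0}{1+\rho_0}+\xi.$$

Letting $\xi\to0$ and $\rho_0\to\rho$, and using Theorem 2, completes the proof.

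### 5.5 Proof of Theorem 5

**Part (a).** Given $H$, choose $0<\lambda<\lambda_{\min}(H)$ and write $H-\lambda I=\sum_{i=1}^nh_ih_i^T$. Create $n$ contexts with two labels each. In context $i$, let the two feature vectors be the positive and negative parts of $h_i$. Observe every context-label pair once, and set $\sigma^2=4n/\lambda$. Then $\nabla L(0)=0$ and $\nabla^2L(0)=H/(4n)$.

**Part (b).** Fix $\rho''\in(\rho,\rho')$. Take a fine finite net of the unit $H$-sphere, and for each net point choose $K$ matrices achieving the factor $\rho$. Enlarge them slightly so that each satisfies $D\succ H$. By (11), we obtain finitely many schedules such that every vector is contracted by a factor at most $\rho''$ under one of them.

The third derivatives of $L$ are bounded on $R^n$, because they are averages of third central moments of the features. So there is $c>0$ for which

$$A_t(z_t)=\nabla_tL(w)\,z_t+\tfrac12D_{tt}z_t^2+c|z_t|^3$$

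satisfies (4) whenever $\nabla^2L(w)\preceq D$. The latter holds near $w^*$ for all of our finitely many matrices.

These surrogates are convex and have $A_t''(s)\ge A_t''(0)$, so their exact minimization is $0$-regular. The resulting step is

$$-D^{-1}H(w-w^*)+O(\|w-w^*\|^2).$$

Since $K$ is fixed, the appropriate schedule gives $\sqrt{\delta_K/\delta_0}\le\rho''+o(1)$, uniformly as $w^0\to w^*$.

### 5.6 Proof of Theorem 6

Let $D^*$ be optimal in (2). Since $B\preceq\chi H$, the matrix $\chi'D^*-B$ is positive definite. Its off-diagonal entries are non-positive, so it is a Stieltjes matrix and its inverse is entrywise non-negative. Thus $v=(\chi'D^*-B)^{-1}\mathbf 1$ has positive entries.

At $w^*$, the curvature matrix $D$ of the functions $A_t^v$ satisfies

$$D_{tt}=\frac{(Bv)_t}{v_t}=\chi'D^*_{tt}-\frac1{v_t}.$$

Together with (4), this gives $H\preceq D\preceq\chi'\kappa H$. By the implicit function theorem, the linearized iteration is $I-D^{-1}H$. Its $H$-norm is at most $1-1/(\chi'\kappa)$.

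For the last assertion, note that in each context $z^Tf$ vanishes with probability at least $p$. The Cauchy–Schwarz inequality gives $(E[z^Tf])^2\le(1-p)E[(z^Tf)^2]$. Each conditional variance is therefore at least $pE[(z^Tf)^2]$, and so $H\succeq pB$.
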